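# Random Projection with Filtering: A Proof by One Random Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Projection with Filtering finds nearly duplicate objects by merging several low dimensional range searches and then discarding candidates with a large accumulated distance. Lin, Jin, Cai, and He (2012) derive its guarantee from three quoted results: the Johnson–Lindenstrauss theorem, tail bounds for extreme singular values, and the restricted isometry property. We give a short proof that quotes none of them and keeps the same bounds. The main step tests the projection on one random sparse vector. This gives both sides of the restricted isometry property from one triangle inequality, with no net or covering number. The proof applies to the real-valued procedure on sparse differences that the original argument analyzes. We show that the printed statement is false if read as covering arbitrary data without qualification, or the binary code variant.

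## Introduction

A search method for nearly duplicates should return every object close to the query and no object far from it. Theorem 6 of Lin et al. (2012) asserts both properties for Random Projection with Filtering (RPF). Suppose that $N$ objects are searched with $K$ projections of dimension $d$. Let $\mathcal M$ be the returned set, $\mathcal M(\mathbf q,R,S)$ the set of nearly duplicates of the query $\mathbf q$, and $\delta_S<1$ a restricted isometry constant. The theorem states that

$$\Pr\big(\mathcal M(\mathbf q,R,S)\subseteq\mathcal M\big)\ge 1-Np,\qquad p=\exp\Big(-\frac{dK\epsilon^2(1-2\epsilon/3)}{4}\Big),\tag{1}$$

$$\max_{i\in\mathcal M}|\mathbf x_i-\mathbf q|\le\frac{1+\delta_S}{1-\delta_S}R.\tag{2}$$

Most of the work behind it lies in showing that such a $\delta_S$ exists when $Kd$ is of order $S\log m$, where $m$ is the dimension and $S$ the sparsity.

We prove (1), (2) and the existence of $\delta_S$ from one tail bound for the length of a Gaussian vector. The idea is to estimate in two ways the probability that the projection distorts a random sparse vector. Given the vector, distortion is very unlikely. Given a projection with a bad direction, distortion occurs whenever the vector lands near that direction. Hence projections with a bad direction are rare.

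The original statement needs two clarifications.

- It names a listing, Algorithm 1, that accumulates capped Hamming distances. Its proof instead treats the Euclidean procedure described just before the theorem. We prove the theorem for that procedure and show that it is false for the listing.
- Its proof of (2) needs the differences $\mathbf x_i-\mathbf q$ to be $S$-sparse, which the first stage of RPF is meant to ensure. We show that this assumption cannot simply be deleted. We also prove a high probability version for arbitrary data.

After reviewing related work, we describe the algorithm and give the proof. We then compare it with earlier proofs and examine the hypotheses.

## Related Work

The Gaussian tail bound that we use is the classical Cramér–Chernoff estimate, of the kind used by Dasgupta and Gupta (2003) to prove the Johnson–Lindenstrauss theorem. The observation that a short vector has a short block is also known. It underlies multi-index hashing (Norouzi, Punjani, and Fleet 2012), and Sankowski and Wygocki (2017, Lemma 3) apply it to Euclidean projections.

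Candès and Tao (2005) obtain the Gaussian restricted isometry property from concentration of extreme singular values. The simplest earlier proof known to us is that of Baraniuk et al. (2008), which combines concentration for one vector with a net of each coordinate sphere. Nets remain the standard passage from single vectors to subspaces (Epperly, Kressner, and Nakatsukasa 2026). Precise asymptotic bounds on the Gaussian constants are given by Bah and Tanner (2014). Our contribution is the proof, and we claim no new estimate of these constants.

Testing a matrix on a random vector is an idea used by Dixon (1983) and by Sankar, Spielman, and Teng (2006). Conditioning one event in two ways is familiar from the symmetrization lemma of Vapnik and Chervonenkis (1971). The closest precedent is the net-free proof of Zhivotovskiy (2024, Proposition 2), which builds on the PAC-Bayesian method of Catoni and of Oliveira. It compares a small ball with a large one, as we do, but passes through entropy duality and exponential moments of a bilinear form. Here the ratio of volumes is used directly as a probability.

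## Algorithm

We describe the two stages of RPF, prove the guarantee, and then turn to binary codes. Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, $m\ge2$, and $1\le S\le m$. A vector is *$S$-sparse* if it has at most $S$ nonzero entries.

### Landmark Based Sparse Representation

The first stage represents each object and the query by weights on its $t$ nearest landmarks out of $m$. This gives vectors $\mathbf x_1,\dots,\mathbf x_N,\mathbf q\in\mathbb R^m$, which are fixed before the projections are drawn. Write $\mathbf z_i=\mathbf x_i-\mathbf q$. For $R>0$, the nearly duplicates are

$$\mathcal M(\mathbf q,R,S)=\{i:\ |\mathbf z_i|\le R\text{ and }\mathbf z_i\text{ is }S\text{-sparse}\}.$$

Every $\mathbf z_i$ is $S$-sparse when $S\ge 2t$. We use nothing else about this stage, and we use this fact only for (2).

### Random Projection with Filtering

Fix $\epsilon\in(0,1)$ and $C>1$. Put $K=\lceil CS\log m/d\rceil$ and $n=Kd$. Let $U_1,\dots,U_K\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, and stack them as

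$$\Phi=\sqrt{m/n}\,[U_1\ \cdots\ U_K]^\top\in\mathbb R^{n\times m}.$$

Search $j$ finds the objects with $|U_j^\top\mathbf z_i|\le r$. Lin et al. leave the radius implicit. We allow any $r$ with $r^2\ge(1+\epsilon)dR^2/m$, and return to this choice under Parameter Selection.

The filter discards an object once its cumulative distance $\big(\frac mn\sum_{j'\le j}|U_{j'}^\top\mathbf z_i|^2\big)^{1/2}$ exceeds $(1+\delta_S)R$. These distances increase to $|\Phi\mathbf z_i|$, so the returned set is

$$\mathcal M=\Big\{i:\ \min_j|U_j^\top\mathbf z_i|\le r\ \text{ and }\ |\Phi\mathbf z_i|\le(1+\delta_S)R\Big\}.$$

Define the distortion of a vector, and the worst distortion of a sparse unit vector, by

$$f(\mathbf u)=\big|\,|\Phi\mathbf u|-|\mathbf u|\,\big|,\qquad \Delta=\max\{f(\mathbf u):\ |\mathbf u|=1,\ \mathbf u\text{ is }S\text{-sparse}\}.$$

The restricted isometry property with constant $\delta_S$ is exactly the statement $\delta_S\ge\Delta$, that is,

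$$(1-\delta_S)|\mathbf u|\le|\Phi\mathbf u|\le(1+\delta_S)|\mathbf u|\quad\text{for all }S\text{-sparse }\mathbf u.\tag{3}$$

The entries of $\Phi$ are independent $\mathcal N(0,1/n)$ variables. Thus, for fixed $\mathbf u\neq0$, the ratio $|\Phi\mathbf u|/|\mathbf u|$ has the law of $\xi=|\mathbf g|/\sqrt n$, where $\mathbf g$ is standard Gaussian in $\mathbb R^n$. We first bound its tails.

**Theorem 1.** *Let $I(a)=(a^2-1)/2-\log a$. Then $\Pr(\xi\ge a)\le e^{-nI(a)}$ for $a\ge1$, and $\Pr(\xi\le a)\le e^{-nI(a)}$ for $0<a\le1$.*

*Proof.* At a point $\mathbf y$, the density of $\mathbf g$ divided by the density of $a\mathbf g$ is $a^n\exp(-(1-a^{-2})|\mathbf y|^2/2)$. On either tail region we have $(1-a^{-2})|\mathbf y|^2\ge n(a^2-1)$, so this ratio is at most $e^{-nI(a)}$. Integrate it over the region against the density of $a\mathbf g$. □

For $0<s<1$, the series for the logarithm gives

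$$I(1-s)\ge s^2\ge I(1+s)\ge \frac{s^2}2,\qquad I(\sqrt{1+s})>\frac{s^2(1-2s/3)}4.\tag{4}$$

The next theorem passes from one vector to all sparse vectors.

**Theorem 2.** *If $0<4\eta<\delta\le1$, then*

$$\Pr(\Delta\ge\delta)\le\binom mS\eta^{-S}\,\Pr\big(|\xi-1|\ge\delta-4\eta\big).$$

*Proof.* Independently of $\Phi$, choose a uniform set $T$ of $S$ coordinates, and then a uniform point $\mathbf u$ in the unit ball of $\mathbb R^T$. Let $B$ be the event $f(\mathbf u)\ge\delta-4\eta$. Conditioning on $\mathbf u$ and using $|\mathbf u|\le1$ gives

$$\Pr(B)\le\Pr(|\xi-1|\ge\delta-4\eta).$$

Now condition instead on a matrix $\Phi$ with $\Delta\ge\delta$. Rescale a maximizer to get a vector $\mathbf v$, supported in a set $T_0$ of size $S$, with $|\mathbf v|=1-\eta$ and $f(\mathbf v)=(1-\eta)\Delta$. The ball of radius $\eta$ about $\mathbf v$ in $\mathbb R^{T_0}$ lies inside the unit ball. So, with probability $\eta^S/\binom mS$, we have $T=T_0$ and $|\mathbf u-\mathbf v|\le\eta$. In that case $\mathbf u-\mathbf v$ is $S$-sparse, so $|\Phi(\mathbf u-\mathbf v)|\le(1+\Delta)\eta$, and

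$$f(\mathbf u)\ge f(\mathbf v)-|\Phi(\mathbf u-\mathbf v)|-|\mathbf u-\mathbf v|\ge(1-2\eta)\Delta-2\eta\ge\delta-4\eta.$$

Hence $\Pr(B)\ge\Pr(\Delta\ge\delta)\,\eta^S/\binom mS$. Compare the two bounds. □

**Corollary 3.** *(Restricted Isometry Property) Let $0<\delta\le1$ and $C>1/I(1+\delta)$; for example, $C>2/\delta^2$ suffices. Then $\Pr(\Delta\ge\delta)\le Am^{-cS}$, where $A,c>0$ depend only on $C$ and $\delta$.*

*Proof.* Choose $\eta\in(0,\delta/4)$ so that $c=C\,I(1+\delta-4\eta)-1>0$. By Theorem 1, (4) and $n\ge CS\log m$, we have $\Pr(|\xi-1|\ge\delta-4\eta)\le2m^{-(1+c)S}$. Also $\binom mS\eta^{-S}\le m^S\eta^{-S}/S!\le m^Se^{1/\eta}$. Theorem 2 gives the claim with $A=2e^{1/\eta}$. □

We can now prove the main theorem. As in the original proof, $\delta_S$ in parts (i) and (ii) is a restricted isometry constant of the matrix actually drawn. It may depend on $\Phi$, and the smallest choice $\delta_S=\Delta$ is allowed.

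**Theorem 4.** *(Theorem 6 of Lin et al.) Let $\delta_S\ge\Delta$.*

*(i) Inequality (1) holds.*

*(ii) If every $\mathbf z_i$ is $S$-sparse, then (2) holds whenever $\delta_S<1$.*

*Moreover, for every $C>C_*=2/(3-\log4)\approx1.24$, there are $\delta<1$ and $A,c>0$, depending only on $C$, such that $\Delta<\delta$ with probability at least $1-Am^{-cS}$.*

*Proof.* A minimum is at most an average, so

$$\min_j|U_j^\top\mathbf z_i|^2\le\frac1K\sum_j|U_j^\top\mathbf z_i|^2=\frac dm|\Phi\mathbf z_i|^2.\tag{5}$$

Thus an object with $|\mathbf z_i|\le R$ is found by some search unless $|\Phi\mathbf z_i|>\sqrt{1+\epsilon}\,R$. By Theorem 1 and (4), this exception has probability at most $p$. By (3), no nearly duplicate is discarded by the filter. A union bound over the objects proves (i).

For (ii), every $i\in\mathcal M$ satisfies

$$(1-\delta_S)|\mathbf z_i|\le|\Phi\mathbf z_i|\le(1+\delta_S)R,$$

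by (3) on the left and by the filter on the right.

Finally, $C_*=1/I(2)$. So $C>C_*$ implies $C>1/I(1+\delta)$ for some $\delta<1$, and Corollary 3 applies. □

If $\delta_S$ is fixed in advance, parts (i) and (ii) apply outside the event $\Delta>\delta_S$, which Corollary 3 bounds independently of $N$. When $\delta_S\ge\epsilon/2$, one can also dispense with both the isometry property and sparsity.

**Corollary 5.** *Fix $\delta_S\in[\epsilon/2,1)$, and let the objects and the query be arbitrary vectors. With probability at least $1-Np$, every object within distance $R$ of the query is returned and (2) holds.*

*Proof.* Since $1+\delta_S\ge\sqrt{1+\epsilon}$, (5) shows that an object with $|\mathbf z_i|\le R$ is returned unless $|\Phi\mathbf z_i|>\sqrt{1+\epsilon}\,R$. This has probability at most $p$. An object with $|\mathbf z_i|>\frac{1+\delta_S}{1-\delta_S}R$ passes the filter only if $|\Phi\mathbf z_i|<(1-\delta_S)|\mathbf z_i|$. By Theorem 1 and (4), this has probability at most $e^{-n\delta_S^2}\le p$. No object is of both kinds, so a union bound finishes the proof. □

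### Extension to Binary Codes

Algorithm 1 of Lin et al. modifies the procedure in two ways. It keeps only the signs of the projections, and it charges a missed object the search radius in place of its true distance. Each change alone invalidates the theorem.

*Signs.* Fix $\mathbf q\ne0$, a sparse unit vector $\mathbf w$, and $\delta_S<1$. Take $\mathbf x_1=\mathbf q$ and $\mathbf x_2=\mathbf q+\sqrt R\,\mathbf w$. Almost surely no coordinate of $\Phi\mathbf q$ vanishes. So, as $R\to0$, the two objects have identical codes with probability tending to one. Whatever the Hamming thresholds, the algorithm then returns both or neither. Returning neither misses a duplicate. Returning both violates (2), because $\sqrt R/R\to\infty$.

*Capped distances.* The Euclidean form of the second change uses the squared score $\frac mn\sum_j\min(|U_j^\top\mathbf z_i|^2,r^2)$. This is at most $|\Phi\mathbf z_i|^2$, so (1) remains true, but (2) fails.

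To see this, fix $m,S,d,R,r$, put $b=mr^2/(dR^2)$, and let $Y\sim\chi^2_d/d$. Since $Y$ is unbounded with mean one, $\mathbb E\min(Y,b)<1$. Choose $\rho>1$ with $\mathbb E\min(\rho^2Y,b)<1$, and an object with a sparse difference of length $\rho R$. Let $C\to\infty$. With probability tending to one, some search finds this object and, by the law of large numbers, its score is below $R^2$. It is then returned. Meanwhile $\Delta\to0$ in probability by Theorems 1 and 2. So any fixed $\delta_S\in(0,1)$ with $\frac{1+\delta_S}{1-\delta_S}<\rho$ satisfies (3) and violates (2), with probability tending to one.

Applying the exact filter to the survivors of the capped one recovers $\mathcal M$, and with it Theorem 4.

## Discussion

### Compared Proofs

The original proof of (1) transfers the Johnson–Lindenstrauss theorem from orthogonal projections to Gaussian matrices through singular value bounds, assuming $m$ and $d$ large. It then multiplies $K$ failure probabilities. Theorem 1 and line (5) replace this whole chain and hold in every dimension.

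The original proof quotes the restricted isometry property. Supplying it from Baraniuk et al. (2008) requires constructing nets and bounding their size, taking union bounds over net points and supports, extending the upper estimate from the net to the sphere, and deducing the lower estimate from the upper one. Theorem 2 rests on the same volume growth but needs no net or packing lemma. Its only fact about volume is that scaling a ball by $\eta$ multiplies its volume by $\eta^S$. It treats expansion and contraction in the same line.

### Datasets

Part (ii) of Theorem 4 holds for any number of objects, and in that form it needs sparsity. Let $n<m$, fix $\delta_S<1$, and take $L>\frac{1+\delta_S}{1-\delta_S}$. Let the objects be $\mathbf q+LR\mathbf w$, where $\mathbf w$ ranges over a finite $\tau$-dense subset of the unit sphere.

Since $\Phi$ has a nonzero kernel, some object satisfies $|\Phi\mathbf z_i|\le\tau LR\|\Phi\|$. As $\tau\to0$, this is at most $R$ with probability tending to one. By (5) that object is returned, and it violates (2). Some dependence on $N$, as in Corollary 5, is therefore unavoidable for arbitrary data.

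### Parameter Selection

*The radius.* The original proof takes its radius from its Theorem 4, so that $r^2=\kappa(1+\epsilon)dR^2/m$. Its Corollary 3 leads to $\kappa=(1+3\sqrt{d/m})^2$, which our condition on $r$ covers. Its Theorem 4 as printed has the two factors interchanged, giving $\kappa=(1-\sqrt{d/m})^2$. For that radius our proof gives $\exp(-nI(\sqrt{\kappa(1+\epsilon)}))$ in place of $p$, provided $\kappa(1+\epsilon)\ge1$. The last inequality in (4) is strict, so (1) still holds once $d/m$ is below a threshold depending only on $\epsilon$.

*The constant $C$.* Lin et al. leave $C>1$ to be tuned. Our threshold $C_*$ cannot be lowered. Take $S=1$ and $d$ fixed, and let $m\to\infty$. Cramér's theorem (Dembo and Zeitouni 1998, Theorem 2.2.3), used only in this remark, gives $n^{-1}\log\Pr(\xi\ge2)\to-I(2)$. For $C<C_*$ it follows that

$$m\Pr(\xi\ge2)=m^{1-CI(2)+o(1)}\to\infty.$$

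The $m$ column lengths of $\Phi$ are independent copies of $\xi$. With probability tending to one, some column therefore has length at least $2$, and no $\delta_S<1$ satisfies (3).

## Conclusions

The guarantee for real-valued RPF follows from a ratio of Gaussian densities, one random test vector, and the fact that a minimum is at most an average. The argument includes the restricted isometry property, preserves both original bounds, and works for every $C$ above the sharp threshold. It does not extend to the binary code listing, for which the stated guarantee is false.
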